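# Optimal Error Rates for Ordinal Internal Unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ordinal internal unfolding, each of $m$ individuals ranks $n$ objects by distance, and both sets must be placed in $\mathbb R^d$ from the rankings alone. Arias-Castro, Berenfeld and Kane proved uniqueness in the limit and left error rates open. We determine the rate for random points in every dimension $d\ge2$. With arbitrarily high probability, every configuration that reproduces the rankings is, up to a similarity, within $\mathcal O(1/(mn)+1/n^2)$ of the truth in $p$-th mean, for any fixed $p$. No estimator has a smaller order of error. The bound allows any relation between $m$ and $n$ above a constant, so a bounded number of individuals suffices. The proof treats unfolding as nonconvex pairwise learning, and combines a localized uniform convergence of gradients with population curvature.

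## 1 Introduction

Unfolding is a classical model of preference data [3], [4]. Individuals and objects are points of one Euclidean space, and each individual prefers nearer objects. In *internal* unfolding no position is known. We observe one ranking per individual, and never a distance between two objects or between two individuals.

The theory of this model has three gaps. First, there is no rate of convergence. Arias-Castro, Berenfeld and Kane [6] establish identifiability, raise the question of error bounds, and note that for this problem "the literature seems totally devoid of any error rates". Second, their asymptotic theory lets both sets become dense, whereas a study may have only a few judges. Third, unfolding has notorious degenerate configurations [5], such as all objects on a sphere and all individuals at its centre. A finite-sample guarantee must show that no perturbation of these reproduces the data.

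We address these gaps with an idea from Li and Liu [1] on nonconvex pairwise learning. They bound the fluctuation of a pairwise empirical gradient in proportion to the distance from the optimum. Population curvature then absorbs the fluctuation, and only the noise at the optimum is left in the rate. We apply this scheme to the comparisons that are nearly tied. Our contributions are as follows.

- We prove a localized uniform convergence theorem for pairwise risks in which every sample point carries its own parameter.
- We show that all exact solutions of a sufficiently dense finite instance are close to the truth. The regions occupied by individuals and objects need not overlap.
- We obtain the rate $1/(mn)+1/n^2$ simultaneously for all solutions, with a matching lower bound for all estimators.

Section 2 reviews earlier work, Section 3 states the results, Section 4 proves them, and Section 5 concludes. The appendices contain a comparison table and the standard inequalities that we use.

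## 2 Related Work

**Unfolding and ordinal embedding.** The closest work is [6]. It proves uniqueness for internal unfolding in a continuum model where the two regions share an interior point, and derives an asymptotic uniqueness statement. Coda and Arias-Castro [7] study uniqueness on the sphere. Massimino and Davenport [8] obtain rates for *external* unfolding, where the objects are known and come in independent Gaussian pairs.

For ordinal embedding of a single set, Kleindessner and von Luxburg [9] prove consistency, and Arias-Castro [10] gives rates in terms of the Hausdorff distance to the domain. Ellenberg and Jain [11] settle the worst-case exponent on the line and report experiments suggesting $n^{-2}$ for random points. These results use comparisons within one set, which unfolding does not provide. Theorem 3 below follows the compactness strategy of [6], [10], but needs a different argument to exclude degenerate limits.

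**Uniform convergence.** Localized convergence of gradients is due to Xu and Zeevi [2], and Li and Liu [1] extend it to pairwise risks. Their curvature argument requires more samples than parameters and sub-exponential gradient increments with a bounded constant. Both conditions fail here. We retain their scheme, and replace chaining by a localized form of the contraction argument that Rudelson and Vershynin [12] use for cut norms of random submatrices.

Controlling most points first and then propagating to the rest is an approach also taken by Conlon and Gowers [13] for Freiman homomorphisms. Our lower bound counts sign patterns, in the spirit of Jamieson and Nowak [14].

## 3 Main Results

### 3.1 Preliminaries

Fix $d\ge2$. The individuals $X_1,\dots,X_m\sim\mu$ and the objects $Y_1,\dots,Y_n\sim\nu$ are independent, with $m,n\ge2$. Put $N=\min(m,n)$, so that $1/(Nn)\asymp1/(mn)+1/n^2$.

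**Assumption 1.** The laws $\mu,\nu$ are carried by bounded open sets $U,V\subset\mathbb R^d$, on which they have bounded, continuous, positive densities. The set $V$ is connected.

**Assumption 2.** For each $y\in\partial V$ there is $x\in U$ such that the sphere with centre $x$ through $y$ meets $V$.

**Remark 1.** Assumption 2 holds if $V\subset U$, by taking $x\in V$ near $y$. It holds for every $U$ if $V$ is a $C^1$ domain, by taking $x$ off the normal line at $y$. Some condition of this kind is needed, since an object that everyone ranks last can be moved arbitrarily far away.

Both assumptions are in force throughout. Write $r_x(y)=|x-y|^2$. For $z=(z_1,z_2,z_3)=(x,y,y')$ let
$$q(z)=r_x(y)-r_x(y'),$$
so that
$$\nabla_1q=2(y'-y),\qquad\nabla_2q=2(y-x),\qquad\nabla_3q=2(x-y').$$
Set $P_1=\mu$ and $P_2=P_3=\nu$. For $I=(I_1,I_2,I_3)=(i,k,l)$ with $k\ne l$, put $Z_I=(X_i,Y_k,Y_l)$, and let $P_S$ denote the average over all such $I$. The data are the signs of the numbers $q(Z_I)$, which are almost surely nonzero.

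A configuration $\mathbf w=(x_1,\dots,x_m,y_1,\dots,y_n)$ of points in $\mathbb R^d$ is a *solution* if
$$q(x_i,y_k,y_l)\,q(Z_I)>0\quad\text{for all }I.$$
Thus the solutions are the empirical risk minimizers for the pairwise 0–1 loss. Their error is
$$\operatorname{err}_p(\mathbf w)=\inf_T\Big\{\Big(\frac1m\sum_i|Tx_i-X_i|^p\Big)^{1/p}+\Big(\frac1n\sum_k|Ty_k-Y_k|^p\Big)^{1/p}\Big\},$$
where $T$ ranges over similarities. Constants $C,c$ may depend on $d,\mu,\nu$ and on parameters declared fixed, but never on $m$ or $n$.

### 3.2 Uniform Convergence of Gradients

Fix $\rho>0$. A *$\tau$-weight* is a measurable function on $U\times V\times V$ with
$$|W(z)|\le\tau^{-1}\mathbf 1\{|q(z)|\le\tau,\ |y-y'|\ge\rho\}.$$
Let $W^c$ be its integral in the coordinate $z_c$ against $P_c$. A *$\beta$-vector* is a vector, indexed by the individuals or by the objects, with entries in $[-1,1]$ and mean absolute entry at most $\beta$. Let $\Delta_W(\beta)$ be the supremum, over $\beta$-vectors $f,f'$, of the quantities
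$$\big|P_S[(W-W^c)(Z_I)f_{I_a}f'_{I_b}]\big|,\qquad\{a,b,c\}=\{1,2,3\},$$
$$\big|P_S[(W-W^3)(Z_I)f_{I_a}]\big|,\qquad a\in\{1,2\}.$$

**Theorem 1.** Fix $s\ge2$. If $W$ is a $\tau$-weight, $D=Nn\tau\in[1,n]$ and $0<\beta\le1$, then
$$\mathbb E\big(\Delta_W(\beta)-C\beta m^{-1/2}\big)_+\le C\big(\beta^{13/12}m^{-1/3}+\beta^{1-1/s}D^{-1/4}\big).$$

**Remark 2.** For a displacement $v$ of the sample points, consider the risk $P_S[W\langle\nabla q(Z_I),v_I\rangle^2]$. Its gradient, tested against a second displacement, is a sum of terms whose test vectors involve at most two of the three indices. Theorem 1 bounds their fluctuation. As in [1], the resulting bound is proportional to the size of $v$. It also shrinks with the fraction $\beta$ of points that move.

We next describe the population risk. Let $\Omega\subset U\times V\times V$ be the set of triples of distinct points. A *tie* is a triple of distinct points with $q=0$. Let $\Lambda$ be surface measure on the ties in $\Omega$, multiplied by the density of $\mu\otimes\nu\otimes\nu$ and divided by $|\nabla q|$.

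A *field* is a pair $v=(g,h)\in L^2(\mu;\mathbb R^d)\oplus L^2(\nu;\mathbb R^d)$. For $\varphi\in C_c(\Omega)$ set
$$L_v(z)=\langle\nabla q(z),(g(x),h(y),h(y'))\rangle,\qquad F_\varphi(v)=\int\varphi L_v^2\,d\Lambda.$$
Let $\mathcal T$ consist of the fields for which $g$ and $h$ are restrictions of one map $u\mapsto Au+b$, with $A+A^\top$ a multiple of the identity. These are the infinitesimal similarities, and for them $L_v$ vanishes on ties.

**Theorem 2.** For every $\eta>0$ there are $\gamma>0$ and $\varphi\in C_c(\Omega)$, with $0\le\varphi\le1$ and $\varphi$ symmetric in $y,y'$, such that every field with $|g|,|h|\le1$ satisfies
$$F_\varphi(v)\le\gamma\quad\Longrightarrow\quad\operatorname{dist}(v,\mathcal T)^2\le\eta.$$

**Remark 3.** This curvature property plays the role that the Polyak–Łojasiewicz assumption plays in [1].

### 3.3 Empirical Risk Minimizer

The first result is deterministic and excludes degeneracy.

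**Theorem 3.** For every $\varepsilon>0$ there is $\alpha>0$ with the following property. Suppose that $\{X_i\}\subset U$ and $\{Y_k\}\subset V$ are $\alpha$-dense in these sets and that all $q(Z_I)\ne0$. Then every solution has a similar copy in which each point is within $\varepsilon$ of its true position.

Our main result is the following.

**Theorem 4.** Fix $p\ge1$ and $\delta\in(0,1)$. There are $C$ and $N_0$ such that, whenever $\min(m,n)\ge N_0$, with probability at least $1-\delta$ every solution satisfies
$$\operatorname{err}_p(\mathbf w)\le C\Big(\frac1{mn}+\frac1{n^2}\Big).$$

**Remark 4.** For $m\ge n$ the rate is $n^{-2}$. For $m=N_0$ and $n\to\infty$ it is $n^{-1}$, although the individuals never become dense. Taking $p$ large bounds the largest error of a single point by $C(m+n)^\varepsilon/(Nn)$, for any fixed $\varepsilon>0$.

### 3.4 Lower Bound

**Theorem 5.** There is $c>0$ such that, for $N$ large, every estimator $\hat{\mathbf w}$ computed from the rankings satisfies
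$$\Pr\Big(\operatorname{err}_1(\hat{\mathbf w})<c\Big(\frac1{mn}+\frac1{n^2}\Big)\Big)\le e^{-\max(m,n)}.$$

**Remark 5.** The estimator may know $\mu$ and $\nu$. Hence Theorem 4 has the optimal order for every $p$.

## 4 Proofs

The tools (T1)–(T6) are stated in Appendix B.

### 4.1 Proof of Theorem 1

Since $d\ge2$, the variable $r_x(Y_1)$ has a density bounded uniformly in $x\in U$. Also, $q$ is affine in $x$, with gradient of norm $2|y-y'|$. Hence, for each $c$ and all values of the other coordinates,
$$\int|W|\,dP_c\le C.\tag{1}$$

**Step 1: decoupling.** Split the objects into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and average over triples with $k$ in the first part and $l$ in the second. Averaging this over all splits gives $P_S$. The restriction of a $\beta$-vector to a part is three times a $\beta$-vector.

By convexity, it therefore suffices to treat three independent samples $(Z_{a,j})_j$, with sizes $n_1=m$ and $n_2,n_3\ge n/3$. Denote their empirical measures by $\hat P_a$. Note that $n_an_b\tau\ge D/9$ for $a\ne b$. Fix $\{a,b,c\}=\{1,2,3\}$ and put
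$$G(z_a,z_b)=\int(W-W^c)\,d\hat P_c.$$

**Step 2: moments.** Let $\epsilon_j$ be independent random signs. We claim that, for every $z_a$,
$$\mathbb E\Big|\frac1{n_b}\sum_j\epsilon_jG(z_a,Z_{b,j})\Big|^s\le CD^{-s/2}.\tag{2}$$
By (T1), applied conditionally on sample $c$, the left side is at most
$$Cn_b^{-s/2}\,\mathbb E\|G(z_a,\cdot)\|_{L^2(P_b)}^s+Cn_b^{1-s}\,\mathbb E\|G(z_a,\cdot)\|_{L^s(P_b)}^s.$$
By (1), $G(z_a,\cdot)$ is an average of $n_c$ independent centred elements of $L^2(P_b)$, each of norm at most $C\tau^{-1/2}$. So (T2) bounds the first expectation by $C(n_c\tau)^{-s/2}$. By (T1) and (1), the second is at most $C(n_c\tau)^{-s/2}+C(n_c\tau)^{1-s}$. This gives (2).

Now take $c=3$. The integral $\int G(z_a,\cdot)\,dP_b$ is an average of $n_3$ bounded, centred, independent variables. Together with symmetrization and (2), this shows that $\int G(z_a,\cdot)\,d\hat P_b$ has $L^s$ norm at most $C(D^{-1/2}+n^{-1/2})\le CD^{-1/2}$. By Hölder's inequality, the supremum of the one-vector terms in $\Delta_W(\beta)$ has expectation at most $C\beta^{1-1/s}D^{-1/2}$.

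**Step 3: localization.** For probability measures $Q,Q'$ define
$$\|G\|_{Q,Q'}=\sup\Big|\iint Gff'\,dQ\,dQ'\Big|,$$
where $f,f'$ are bounded by $1$ and have $L^1$ norms at most $\beta$. Let $Q$ be $P_a$ or $\hat P_a$, and put
$$A=\|G\|_{Q,P_b},\qquad\theta=A/\beta,\qquad u_f=\int Gf\,dQ.$$

The set $\{|u_f|>\theta\}$ has $P_b$-measure at most $\beta$. Otherwise a suitable multiple of $\operatorname{sign}u_f$ on this set would contradict the definition of $A$. Consequently $\int(|u_f|-\theta)_+\,dP_b\le A$. Since $|u_ff'|\le\theta|f'|+(|u_f|-\theta)_+$, we get
$$\|G\|_{Q,\hat P_b}\le2A+\xi,\qquad\xi=\sup_f\big|(\hat P_b-P_b)(|u_f|-\theta)_+\big|.$$

Conditionally on the other two samples, $\theta$ is a constant. So (T3), Hölder's inequality and (2) give
$$\mathbb E\xi\le4\,\mathbb E\sup_f\Big|\frac1{n_b}\sum_j\epsilon_ju_f(Z_{b,j})\Big|\le C\beta^{1-1/s}D^{-1/2}.$$
Applying this once in each variable yields
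$$\|G\|_{\hat P_a,\hat P_b}\le4\|G\|_{P_a,P_b}+\xi',\qquad\mathbb E\xi'\le C\beta^{1-1/s}D^{-1/2}.\tag{3}$$

**Step 4: the case $c\in\{2,3\}$.** For fixed $z_c$, the integral operator with kernel $W$ has norm at most $C$, by (1) and Schur's test. Its squared Hilbert–Schmidt norm is at most $C/\tau\le Cn^2$. Its Schatten 8-norm is therefore at most $Cn^{1/4}$. By (T4),
$$\mathbb E\|G\|_{P_a,P_b}\le\beta\,\mathbb E\|G\|_{\rm op}\le C\beta n^{-1/4}\le C\beta D^{-1/4}.$$

**Step 5: the case $c=1$.** Here $m$ may be bounded, and we use the fact that spheres with different centres cross. Let
$$R_xf(y)=\int W(x,y,y')f(y')\,d\nu(y'),\qquad H_f(x,x')=\int R_xf\,R_{x'}f\,d\nu.$$
Let $\pi$ denote centring under $\mu$ in both $x$ and $x'$. Since $\|R_x\|_{\rm op}\le C$, expanding the square gives
$$\|G\|_{\nu,\nu}^2\le\beta\sup_f\|Gf\|_2^2\le\frac{C\beta^2}m+\beta\,\Xi,\tag{4}$$
where $\Xi=\sup_f\big|m^{-2}\sum_{i\ne j}\pi H_f(X_i,X_j)\big|$.

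Fix $x\ne x'$ and put $\varrho=|x-x'|$. Let $u$ be the coordinate of $y-x$ along $x'-x$, and let $\omega$ be the squared distance of $y$ from the line through $x,x'$. For $0<\eta\le1$, split the integral $H_f$ into the part over the cone $\{\omega<\eta^2u^2\}$ and the rest.

The cone occupies a fraction at most $C\eta$ of each spherical shell around $x$, and $|R_{x'}f|\le C$. So the first part is at most $C\eta\beta$ in absolute value.

The second part has the form $\iint H_{x,x'}(y_1,y_2)f(y_1)f(y_2)\,d\nu\,d\nu$. Let $\chi$ be the density of $(r_x,r_{x'})$ under $\nu$ restricted to the complement of the cone. Then $|H_{x,x'}(y_1,y_2)|$ is at most four times the average of $\chi$ over the square of side $2\tau$ centred at $(r_x(y_1),r_{x'}(y_2))$. This centre has a bounded density under $\nu\otimes\nu$.

The map
$$(u,\omega)\mapsto(r_x,r_{x'})=(u^2+\omega,\ (u-\varrho)^2+\omega)$$
is injective with Jacobian $2\varrho$, and the density of $(u,\omega)$ is at most $C\omega^{-1/2}$. Thus
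$$\|H_{x,x'}\|_{5/2}^{5/2}\le C\int\chi^{5/2}\le C\varrho^{-3/2}\int_{|u|\le C}\int_{\eta^2u^2}^\infty\omega^{-5/4}\,d\omega\,du\le C\varrho^{-3/2}\eta^{-1/2}.$$
We have $\mathbb E|X_1-X_2|^{-3/2}<\infty$ because $d\ge2$, and $\|f\otimes f\|_{5/3}\le\beta^{6/5}$. Hölder's inequality and (T5), applied for each $(y_1,y_2)$, give
$$\mathbb E\,\Xi\le C\eta\beta+Cm^{-1}\eta^{-1/5}\beta^{6/5}.$$
With $\eta=\beta^{1/6}m^{-5/6}$, this is at most $C\beta^{7/6}m^{-5/6}$. By (4), $\|G\|_{\nu,\nu}$ is at most $C\beta m^{-1/2}$ plus a nonnegative variable of mean at most $C\beta^{13/12}m^{-5/12}$. Combining this with (3) and Steps 2 and 4 proves the theorem. ∎

### 4.2 Proof of Theorem 2

We start with two facts about ties.

**Lemma 1.** Let $e$ be a unit vector, and let either $a=1$ and $z_1\in\overline U$, or $a=2$ and $z_2\in\overline V$. Then $z_a$ extends to a tie $z$, with its other two coordinates in the corresponding open sets, such that $\langle\nabla_aq(z),e\rangle\ne0$.

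*Proof.* For $a=1$, choose $y\in V$ off the line $x+\mathbb Re$. On the sphere with centre $x$ through $y$, the function $\langle\cdot,e\rangle$ is not constant near $y$. This provides $y'$.

For $a=2$, consider the points $x\in U\setminus\{y\}$ whose sphere through $y$ meets $V\setminus\{y\}$. They form an open set. It is nonempty because $d\ge2$ if $y\in V$, and by Assumption 2 if $y\in\partial V$. Choose $x$ in it with $\langle y-x,e\rangle\ne0$. ∎

For $\psi\in C_c(\Omega)$ put $W_{\psi,\tau}=\tau^{-1}\psi\,\mathbf 1\{0<q\le\tau\}$. All three partial gradients of $q$ are nonzero on $\Omega$. After a partition of unity, we may therefore use $q$ as one coordinate of $z_c$. This change of variables shows that, as $\tau\to0$, the function $W^c_{\psi,\tau}$ converges uniformly to a continuous, compactly supported kernel $k^c_\psi$, and that
$$\int\psi\,f(z_a)f'(z_b)\,d\Lambda=\iint k_\psi^c\,ff'\,dP_a\,dP_b.\tag{5}$$

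**Step 1: the null space.** We show that a bounded field with $L_v=0$ $\Lambda$-almost everywhere belongs to $\mathcal T$.

Take balls $U',V'$ with closures in $U,V$. Translating all three points together preserves the ties, their surface measure and $\nabla q$. Hence every sufficiently fine mollification of $v$ satisfies $L_v=0$ on all ties in $U'\times V'\times V'$. Since $\mathcal T$ is finite dimensional and the two balls can be varied separately, it suffices to treat smooth fields on $U',V'$.

The condition says that $y\mapsto\langle y-x,h(y)-g(x)\rangle$ is constant on spheres around $x$. With $\vartheta(y)=\langle y,h(y)\rangle$, this gives
$$(\nabla\vartheta(y)-Dh(y)^\top x)\wedge(y-x)=g(x)\wedge(y-x).\tag{6}$$
The right side is affine in $y$, and the left side is a polynomial in $x$. Comparing degrees in $x$, we find that each of
$$(Dh^\top x)\wedge x,\qquad\nabla\vartheta\wedge y,\qquad\nabla\vartheta\wedge x+(Dh^\top x)\wedge y\tag{7}$$
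is affine in $y$, for every $x\in\mathbb R^d$.

By the first expression, $\partial_jh_i$ and $\partial_ih_i-\partial_jh_j$ are affine for $i\ne j$. So all third derivatives of $h$ vanish. Write $h=b+Ay+h^{(2)}(y)$, with $h^{(2)}$ homogeneous quadratic.

By the second expression, the quadratic and cubic parts of $\vartheta$ are radial. Thus $A+A^\top$ is a multiple of the identity, and $\langle y,h^{(2)}(y)\rangle=0$. The quadratic part of the third expression then shows that each component of $h^{(2)}$ is radial. So $h^{(2)}(y)=b'|y|^2$, and $\langle y,h^{(2)}(y)\rangle=0$ forces $b'=0$.

After subtracting an element of $\mathcal T$ we have $h=0$. Then (6) says that $g(x)$ is parallel to $y-x$ for all $y\in V'$, so $g=0$.

**Step 2: compactness.** Take symmetric cutoffs $0\le\varphi_1\le\varphi_2\le\dots\le1$ that eventually equal $1$ on each compact subset of $\Omega$. If the theorem fails, there are fields $v_j$ bounded by $1$ with $F_{\varphi_j}(v_j)\to0$ and $\operatorname{dist}(v_j,\mathcal T)^2>\eta$. Pass to a weak limit $v$.

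For each fixed cutoff $\varphi$ in the sequence, $F_\varphi$ is a bounded nonnegative quadratic form, so $F_\varphi(v)=0$. By Step 1, $v\in\mathcal T$. Therefore $\tilde v_j=v_j-v$ tends weakly to zero, and $F_\varphi(\tilde v_j)\to0$.

Expand the square in $F_\varphi(\tilde v_j)$. By (5), terms involving two different coordinates are given by compact operators, so they tend to zero. The three remaining terms are nonnegative, so each tends to zero as well.

For $a=1,2$, the remaining term has the form $\int\tilde v_j^\top M_{\varphi,a}\tilde v_j\,dP_a$, with $M_{\varphi,a}$ continuous and positive semidefinite. By Lemma 1 and compactness of the unit sphere, $M_{\varphi,a}$ is positive definite at any given point once $\varphi$ is far enough along the sequence. Hence $\tilde v_j\to0$ locally in $L^2$. Since these fields are uniformly bounded, they converge to zero in $L^2$, a contradiction. ∎

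### 4.3 Proof of Theorem 3

Consider a sequence of instances with $\alpha\to0$, each with a solution. It suffices to find a subsequence along which similar copies of the solutions have maximal error tending to zero. We suppress the sequence index and pass to subsequences freely.

Let $\ell(y)=(y,|y|^2)$. For each individual, $v_i(k)=|x_i-y_k|^2$ is a strictly increasing function of $r_{X_i}(Y_k)$. It is also an affine function of $\ell(y_k)$. So the functions $v_i$ and the constants span a space of dimension at most $d+2$.

**Step 1: nonconstant limits exist.** Choose a closed ball $B\subset V$, whose centre we take as the origin, and an open ball $U_0\subset U$ disjoint from $B$. Let $\mathcal X$ be a countable dense subset of $U_0$ with no two points on one line through $0$.

For $x\in\mathcal X$ choose individuals $X_i\to x$. Rescale $v_i$ by an increasing affine map so that its minimum and maximum over the objects in $B$ are $0$ and $1$. Helly's selection theorem and a diagonal argument give nondecreasing functions $\Gamma_x$ such that
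$$v_i(k)\to u_x(y):=\Gamma_x(r_x(y))$$
whenever $Y_k\to y$ within $B$ and $\Gamma_x$ is continuous at $r_x(y)$. Linear relations with normalized coefficients pass to the limit. So the space $\mathcal M=\operatorname{span}\{1,u_x:x\in\mathcal X\}\subset L^2(B)$ has dimension at most $d+2$.

Suppose $u_x$ equals a constant $c_x$ almost everywhere. By monotonicity, $v_i-c_x\to0$ uniformly on the objects of $B$ outside any neighbourhood of the two points of $\mathbb Rx\cap\partial B$. Yet $|v_i-c_x|\ge1/2$ at some object of $B$, which must approach this pair of points.

If this happened for $d+2$ values of $x$, evaluate at the corresponding $d+2$ objects and at one object near $0$. This would show that these $d+2$ functions and $1$ are eventually linearly independent. Hence at most $d+1$ of the $u_x$ are constant.

Now consider the set of $x\in U_0$ for which $\mathcal M$ contains a function $u$ of mean zero and norm one with
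$$(u(y)-u(y'))(r_x(y)-r_x(y'))\ge0\quad\text{almost everywhere}.$$
This set is dense. It is closed in $U_0$, because $\mathcal M$ is finite dimensional. Thus, for every $x\in U_0$, the space $\mathcal M$ contains a nonconstant nondecreasing function of $r_x$. Denote it by $u_x$, keeping the original limit when that limit is nonconstant.

**Step 2: the limits are squared distances.** For distinct $x',x''\notin B$, the map $(r_{x'},r_{x''})$ is a submersion off the line through $x',x''$. Every sphere centred on this line that meets the interior of $B$ also meets it off the line. So identities on $B$ between functions of $r_{x'},r_{x''}$ can be differentiated in these two variables, in the sense of distributions. In particular, a function on $B$ that is radial about both centres is constant.

Fix $x\in U_0$ and linear subspaces $\mathbb Rx=E_1\subset\dots\subset E_d=\mathbb R^d$ with $\dim E_j=j$. Let
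$$\mathcal M_j=\operatorname{span}\{1,u_{x'}:x'\in E_j\cap U_0\}.$$
For $j<d$, take $x'\in U_0\cap(E_{j+1}\setminus E_j)$, and reflect in a hyperplane that contains $E_j$ but not $x'$. The reflection preserves $B$ and fixes every function in $\mathcal M_j$. It does not fix $u_{x'}$, which would otherwise be radial about two centres. The dimensions of the $\mathcal M_j$ therefore increase strictly, and $\dim\mathcal M_1\le3$.

Choose distinct $x',x''\in E_1\cap U_0$ with midpoint $x$. The functions $1,u_{x'},u_{x''}$ are independent, so they span $\mathcal M_1$. Hence $u_x$ is a function of $r_{x'}$ plus a function of $r_{x''}$. It is also a function of
$$r_x=\tfrac12(r_{x'}+r_{x''})-\tfrac14|x'-x''|^2.$$
Taking the mixed derivative shows that $u_x$ is an affine function of $r_x$.

**Step 3: finding the similarity.** Choose $d+1$ affinely independent points of $\mathcal X$ with nonconstant limits. By Step 2, these limits and $1$ span all affine functions of $\ell$. The limits are continuous, so by monotonicity the convergence is uniform on the objects in $B'=B/2$. We obtain affine maps $A$ of $\mathbb R^{d+1}$ with
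$$\max_{Y_k\in B'}|A\ell(y_k)-\ell(Y_k)|\to0.\tag{8}$$
They are eventually invertible, since $\ell(B')$ spans $\mathbb R^{d+1}$ affinely.

Let $Q(y,w)=|y|^2-w$. The polynomial $Q\circ A^{-1}$ vanishes at all the points $A\ell(y_k)$. Any polynomial of degree at most two that vanishes on $\ell(B')$ is a multiple of $Q$. By (8), suitable scalar multiples $\tilde Q$ of $Q\circ A^{-1}$ therefore converge to $Q$.

The quadratic part of $\tilde Q$ has rank $d$ and tends to $|y|^2$. So it equals $|M\zeta|^2$, for linear maps $M:\mathbb R^{d+1}\to\mathbb R^d$ tending to the projection onto $y$. The affine maps
$$E(\zeta)=(M\zeta,\ |M\zeta|^2-\tilde Q(\zeta))$$
tend to the identity and satisfy $Q\circ E=\tilde Q$.

It follows that $EA\ell(y)=\ell(Ty)$ for a map of the form $Ty=M'y+b'|y|^2+b$. Since $|Ty|^2$ is affine in $\ell(y)$, we have $b'=0$ and $M'^\top M'=\lambda\,\mathrm{Id}$. Invertibility gives $\lambda>0$, so $T$ is a similarity. Apply it to the whole solution. By (8), we now have $y_k-Y_k\to0$ uniformly for $Y_k\in B'$.

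**Step 4: the individuals.** Suppose $X_i\to x\in\overline U$ and $(x_i,1)/|(x_i,1)|\to(\xi,\lambda)$. On $B'$, the function $\lambda|y|^2-2\langle\xi,y\rangle$ weakly preserves the order given by $r_x$. Its gradient is therefore parallel to $y-x$. Hence $\lambda x-\xi$ is parallel to $y-x$ for all $y$ in an open set, so it is zero. Thus $\lambda\ne0$ and $x_i\to x$. By compactness, all individuals converge uniformly.

**Step 5: the objects.** Call $y\in\overline V$ *recovered* if, along any subsequence, $Y_k\to y$ implies $y_k\to y$. Let $\mathcal G$ be the interior of the set of recovered points of $V$. It is nonempty by Step 3.

Suppose a sphere of positive radius through $y\in\overline V$, centred in $U$, meets $\mathcal G$. The same then holds for an open set of centres $x$. Let $X_i\to x$ and $Y_k\to y$. Comparing object $k$ with objects of $\mathcal G$ just inside and just outside the sphere gives $|x_i-y_k|\to|x-y|$. As this holds for an open set of $x$, the point $y$ is recovered. The hypothesis is open in $y$, so $y\in\mathcal G$ if $y\in V$.

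Let $y\in V\cap\overline{\mathcal G}$, and choose $x',x''\in U$ with $y-x'$ and $y-x''$ independent. For $y'\in\mathcal G$ close to $y$, the submersion property gives $y''\in V$ near $y$ with
$$r_{x'}(y'')=r_{x'}(y'),\qquad r_{x''}(y'')=r_{x''}(y).$$
Then $y''\in\mathcal G$, and in turn $y\in\mathcal G$. Since $V$ is connected, $\mathcal G=V$. Assumption 2 now shows that the boundary points are recovered too. Compactness of $\overline V$ gives uniform convergence. ∎

### 4.4 Proof of Theorem 4

In this section the *errors* of a configuration are the vectors $x_i-X_i$ and $y_k-Y_k$. Let $\Phi(t)$ be the larger of two fractions: that of individuals, and that of objects, whose error has norm above $t$. Since $q$ is quadratic,
$$|q(z+v)-q(z)-\langle\nabla q(z),v\rangle|\le4\max_a|v_a|^2.\tag{9}$$

For $a\in\{1,2\}$ and a unit vector $e$, define
$$W_{a,e,\tau}=\tau^{-1}\mathbf 1\{0<|q|\le\tau,\ |y-y'|\ge\rho,\ \operatorname{sign}(q)\langle\nabla_aq,e\rangle\le-\rho\}.$$
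This weight selects the comparisons that resist moving $z_a$ in direction $e$.

Near the tie supplied by Lemma 1, and for small $\rho$ and $\tau$, the admissible points $y'$ fill a piece of a shell of $\nu$-measure at least a constant times $\tau$. Compactness in $(z_a,e)$ therefore gives $\rho,\kappa,\tau_0>0$ and finitely many balls in $U$ and $V$ with the following property. For all $a,z_a,e$ and $\tau\le\tau_0$,
$$W^3_{a,e,\tau}\ge\kappa\quad\text{whenever }z_{3-a}\text{ lies in a suitable one of these balls}.\tag{10}$$
Let $\mathcal A$ be the event that each ball contains at least half its expected number of points from the corresponding sample. Then $\Pr(\mathcal A)\to1$ as $N\to\infty$.

Let $L_0$ bound all the $|\nabla_aq|$, and let $\mathcal E$ be a finite $\rho/(2L_0)$-net of the unit sphere. Put
$$\Delta^*_\tau(\beta)=\sum_{a\in\{1,2\}}\sum_{e\in\mathcal E}\Delta_{W_{a,e,\tau}}(\beta).$$

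**Lemma 2 (propagation).** There are $K\ge2$, $C_1$ and $\beta_0,\varepsilon_0\in(0,1)$ such that the following holds on $\mathcal A$. If a solution has all errors at most $\varepsilon_0$ in norm, $\tau\le\min(t,\tau_0)$ and $\Phi(t)\le\beta\le\beta_0$, then
$$\Phi(Kt)\le C_1\Delta^*_\tau(\beta).$$

*Proof.* Take $K\ge4(1+2L_0)/\rho$ and $\varepsilon_0\le\rho/16$. Fix $a$ and $e\in\mathcal E$, and write $W=W_{a,e,\tau}$. Let $J$ be the set of points of type $a$ whose error has norm above $Kt$ and direction within $\rho/(2L_0)$ of $e$. Let $\theta\le\beta$ be their fraction.

Suppose that $W(Z_I)>0$, that $I_a\in J$ has error of norm $\lambda$, and that the other two errors have norm at most $t$. By (9), the value of $q$ at the solution, multiplied by $\operatorname{sign}q(Z_I)$, is at most
$$\tau-\rho\lambda/2+2L_0t+4\lambda^2<0.$$
This is impossible. So every triple of positive weight with $I_a\in J$ contains another point with error above $t$.

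Bound the total weight of these triples from below by (10), and from above by (1):
$$c\theta-\Delta_W(\beta)\le P_S[W\mathbf 1_J(I_a)]\le C\theta\beta+2\Delta_W(\beta).$$
For small $\beta_0$, the term $C\theta\beta$ is absorbed on the left. Sum over $a$ and $e$. ∎

**Lemma 3 (contraction).** There are $C_2,t_*>0$ such that, for each $\delta$, the following holds with probability at least $1-\delta$ if $D_0$ and then $N$ are large enough. Suppose a solution has all errors at most $\varepsilon_0$ in norm, and
$$\Phi(t)\le\beta_0\quad\text{for some }t\in[D_0^2/(Nn),\ t_*].$$
Then a similarity that moves each of its points by at most $C_2t$ turns it into a solution with $\Phi(t/2)\le\beta_0$.

*Proof.* Let $\tau=D_0/(Nn)$ and $\eta=\beta_0/(128K^2)$. Take $\gamma,\varphi$ from Theorem 2.

*The event.* Use optimal transport to partition $U$ into $m$ cells of $\mu$-measure $1/m$, labelled by the individuals. Partition $V$ in the same way for the objects. Empirical measures converge in Wasserstein distance, so the mean distance from a point to the sample point labelling its cell tends to zero in probability. A vector $f$ defines a function $\bar f$ that is constant on cells.

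Let $\psi$ range over the finite list consisting of $\varphi$ and its products with one or two first partial derivatives of $q$. Each $W_{\psi,\tau}$ is a fixed multiple of a $\tau$-weight, with a separation parameter depending on $\varphi$. By (5), the uniform convergence of $W^c_{\psi,\tau}$, and the uniform continuity of $k^c_\psi$,
$$\sup_{|f|,|f'|\le1}\Big|P_S[W_{\psi,\tau}f_{I_a}f'_{I_b}]-\int\psi\bar f(z_a)\bar f'(z_b)\,d\Lambda\Big|\le\Delta_{W_{\psi,\tau}}(1)+o_P(1)\tag{11}$$
for $a\ne b$, as $N\to\infty$.

Fix a small $\sigma>0$. By Theorem 1, for $D_0$ and then $N$ large, the following all hold with probability at least $1-\delta$:

- the event $\mathcal A$ occurs, and $C_1\Delta^*_\tau(\beta_0)\le\sigma$;
- the left side of (11) is at most $\sigma$ for every $\psi,a,b$;
- both mean transport distances are at most $\sigma$.

We work on this event, which depends neither on the solution nor on $t$.

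*The population risk is small.* Divide the errors by $Kt$, and replace by zero those whose norm then exceeds $1$. Call the result $v$. By Lemma 2, a fraction at most $\sigma$ of each type is replaced. Write $L_I=\langle\nabla q(Z_I),v_I\rangle$ and $W=W_{\varphi,\tau}$.

Exchanging $y$ and $y'$ preserves $\varphi\Lambda$ and reverses the sign of $L_{\bar v}$. So $\int\varphi L_{\bar v}\,d\Lambda=0$. In each term of $L_I$ or $L_I^2$, the vector $v$ is evaluated at no more than two indices. Thus (11) gives
$$|P_S[WL_I]|\le C\sigma,\qquad F_\varphi(\bar v)\le P_S[WL_I^2]+C\sigma.$$
It also shows that $P_S[W]\le C$, and that the triples containing a replaced point have total weight at most $C\sigma$.

For any other triple of positive weight, the solution property and (9) give $0<\tau+KtL_I+4K^2t^2$. Hence $L_I\ge-D_0^{-1}-4Kt_*$. Since $|L_I|\le C$, we have $L_I^2\le C(L_I+2(L_I)_-)$. Altogether,
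$$F_\varphi(\bar v)\le C(\sigma+D_0^{-1}+t_*)\le\gamma,$$
provided $\sigma,t_*$ are small and $D_0$ is large.

*The similarity.* Let $v^0(u)=Au+b$ be the orthogonal projection of $\bar v$ onto $\mathcal T$. Theorem 2 gives $\|\bar v-v^0\|^2\le\eta$. Since $\|v^0\|\le\sqrt2$, we also have $|A|,|b|\le C$. The map
$$Tu=e^{-KtA}u-Ktb$$
is a similarity, and it moves each point of the solution by at most $C_2t$.

Consider a point that was not replaced, with true position $u$ and entry $v_j$. Its new error is $Kt(v_j-v^0(u))+\mathcal O(K^2t^2)$. For small $t_*$, this exceeds $t/2$ in norm only if $|v_j-v^0(u)|>1/(4K)$. By Markov's inequality and the transport bound, the new solution satisfies
$$\Phi(t/2)\le\sigma+64K^2\eta+CK\sigma\le\beta_0$$
when $\sigma$ is small. ∎

We can now prove the theorem. Decrease $t_*$ so that $(1+2C_2)t_*\le\varepsilon_0$. For large $N$, with probability at least $1-\delta/2$, the event of Lemma 3 holds and both samples are dense enough for Theorem 3 with $\varepsilon=t_*$.

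On this event every solution has a similar copy with $\Phi(t_*)=0$. Apply Lemma 3 at $t=t_*,t_*/2,\dots$ for as long as $t\ge D_0^2/(Nn)$. The total movement is at most $2C_2t_*$, so all errors stay at most $\varepsilon_0$. For any $D_1\ge D_0^2$, the final copy satisfies $\Phi(D_1/(Nn))\le\beta_0$.

It remains to control the exceptional points. Put
$$t_j=\frac{D_1K^j}{Nn},\qquad\beta_j=\beta_0K^{-4pj},$$
and let $j_*$ be the first index with $K^{j_*}>\sqrt n$. For large $N$ and $j<j_*$, we have $Nnt_j\le n$ and $t_j\le\tau_0$.

Apply Theorem 1 with $s=32p$. Once $m$ is large, its deterministic term contributes at most $\beta_{j+1}/2$ to $C_1\Delta^*_{t_j}(\beta_j)$. Markov's inequality then gives
$$\Pr\big(C_1\Delta^*_{t_j}(\beta_j)>\beta_{j+1}\big)\le C\big(\beta_j^{1/12}m^{-1/3}+D_1^{-1/4}K^{-j/8}\big).$$
Both terms are geometric in $j$. Their sum over $j$ is at most $\delta/2$ for large $D_1$ and $N_0$.

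Outside these events, Lemma 2 and induction give $\Phi(t_j)\le\beta_j$ for all $j\le j_*$. Moreover $\beta_{j_*}\le n^{-2p}\le t_0^p$. For either type of point, the mean $p$-th power of the errors is therefore at most
$$t_0^p+\sum_{j<j_*}t_{j+1}^p\beta_j+\varepsilon_0^p\beta_{j_*}\le Ct_0^p.$$
Since $t_0=D_1/(Nn)$, the theorem follows. ∎

### 4.5 Proof of Theorem 5

Condition on the smaller of the two samples (on the individuals if $m=n$), and let $M=\max(m,n)$. The data are the signs of $mn(n-1)/2$ polynomials of degree at most two in the remaining $dM$ coordinates. By (T6), the estimator has at most
$$(Cmn^2/M)^{dM}=(CNn)^{dM}$$
possible outputs.

Give $(\mathbb R^d)^M$ the norm $M^{-1}\sum_j|u_j|$, and let $0<\varepsilon\le1$. For a fixed output, the similar copies of its $M$ relevant points lie in a linear space of dimension at most $d(d+1)$. The possible true configurations within $\varepsilon$ of this space are covered by $(C/\varepsilon)^{d(d+1)}$ balls of radius $2\varepsilon$.

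Let $Z$ be one point of the larger sample. By Markov's inequality and the bound on its density, each ball has probability at most
$$e^M\Big(\sup_u\mathbb E\,e^{-|Z-u|/(2\varepsilon)}\Big)^M\le(C\varepsilon)^{dM}.$$
Consequently,
$$\Pr(\operatorname{err}_1(\hat{\mathbf w})<\varepsilon)\le(CNn\varepsilon)^{dM}(C/\varepsilon)^{d(d+1)}.$$
Take $\varepsilon=c'/(Nn)\ge c'/M^2$ with $c'$ small. The right side is then at most $e^{-M}$ for large $M$. ∎

## 5 Conclusion

For random points in dimension $d\ge2$, the error of ordinal internal unfolding has exact order $1/(mn)+1/n^2$, and every solution attains it. Localization allows one high-probability event to serve at every scale of the contraction, which is why a bounded number of individuals is enough.

The constants come partly from compactness and are not explicit. We have not treated $d=1$, noisy rankings, or the efficient computation of a solution. When $m\gg n$, the objects alone may be located more accurately than the joint rate, and their separate rate remains open.

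## Appendix A: Comparison with Earlier Work

Here $\alpha$ is the Hausdorff distance between the sample and its domain.

| Reference | Problem | Guarantee |
|---|---|---|
| [10] | One set, triplet comparisons | Maximal error $\mathcal O(\alpha^{1/2})$ |
| [11] | One set, triplet comparisons, $d=1$ | Maximal error $\mathcal O(\alpha\log(1/\alpha))$ |
| [8] | External unfolding | Rates with known objects |
| [6] | Internal unfolding | Uniqueness in the limit, no rate |
| This work | Internal unfolding, $d\ge2$ | $p$-th mean error $\Theta(1/(mn)+1/n^2)$ |

## Appendix B: Preliminaries of Section 4

Throughout, $s\ge2$.

**(T1)** (Rosenthal [15].) For independent centred real variables,
$$\mathbb E\Big|\sum_j\xi_j\Big|^s\le C_s\Big(\sum_j\mathbb E\xi_j^2\Big)^{s/2}+C_s\sum_j\mathbb E|\xi_j|^s.$$

**(T2)** ([16].) The average of $k$ independent centred vectors in a Hilbert space, each of norm at most $A$, has $L^s$ norm at most $C_sAk^{-1/2}$.

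**(T3)** (Symmetrization and contraction [16].) Let $\hat P$ be the empirical measure of independent $Z_1,\dots,Z_k\sim P$, and let $\phi$ be 1-Lipschitz with $\phi(0)=0$. For a separable class of bounded functions $u$,
$$\mathbb E\sup_u|(\hat P-P)\phi(u)|\le4\,\mathbb E\sup_u\Big|\frac1k\sum_j\epsilon_ju(Z_j)\Big|.$$

**(T4)** (Type 2 of Schatten classes [17].) The average of $k$ independent centred operators, each of Schatten 8-norm at most $A$, has expected Schatten 8-norm at most $CAk^{-1/2}$.

**(T5)** If $X_1,\dots,X_m$ are i.i.d. and $H$ is centred in each argument, then
$$\Big\|\sum_{i\ne j}H(X_i,X_j)\Big\|_s\le C_s\,m\,\|H(X_1,X_2)\|_s.$$
This follows by applying Burkholder's and Minkowski's inequalities twice; see also [18].

**(T6)** (Warren [19].) If $M\ge k$, then $M$ polynomials of degree at most two in $k$ real variables have at most $(8eM/k)^k$ sign patterns without zeros.
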